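# Efficiency of Conformalized Regression under Adam: A Sharp Phase Transition in the Miscoverage Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficiency guarantees for conformalized quantile regression are known when the quantiles are trained by SGD, but in practice they are often trained by Adam. We determine what Adam learns from the pinball loss and what this costs after calibration. For categorical covariates, Adam converges almost surely to conditional quantiles at distorted levels, which solve an equation that does not involve the response distribution. The prediction set length therefore need not approach the oracle length, even with infinite training and calibration data. For $d$ categories, batch size $b$ and second-moment parameter $\beta_2$, put $\rho=(d-1)(1-\beta_2)/b$. If $\rho\to0$ and the miscoverage level satisfies $\alpha/\rho\to c$, the worst-case limiting length deviation is of order $\rho$ for $c>1$ and equals $\rho^{2c/(1+c)+o(1)}$ for $c\le1$. With default hyperparameters, a nominal 90% interval can cover a rare category with probability below 0.15%. Conformalized median regression escapes the distortion and keeps the rate it has under SGD.

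## 1 Introduction

A prediction interval should be both reliable and short. Split conformal prediction supplies reliability: whichever model is fitted, the calibrated set satisfies $\mathbb P[Y\in\mathcal C(X)]\ge1-\alpha$. Its length depends on the model, and hence on the optimizer that fits the model.

Yao, He & Gastpar (2026) made this dependence explicit for conformalized quantile regression (CQR; Romano et al., 2019) and conformalized median regression (CMR). For linear models trained by SGD on $n$ samples and calibrated on $m$ samples, they bound the expected deviation from the oracle length by
$$O\big(n^{-1/2}+(\alpha^2n)^{-1}+m^{-1/2}+\exp(-\alpha^2m)\big).$$
Their Remark 3.3 extends the argument to any optimizer whose estimation error vanishes. They also report experiments with Adam and AdamW, as evidence that their conclusions reach beyond optimizers with convergence guarantees.

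This suggests a question. *Does conformalized regression remain efficient when it is trained by Adam, and how does the answer depend on $\alpha$?*

There is reason for doubt. At a tail quantile, the pinball gradient is large on rare exceedances and small otherwise. Adam divides by a running root mean square that includes the current gradient, so it discounts the exceedances. Calibration restores marginal coverage, but it has only one scalar with which to correct errors that vary with $x$.

**Contributions.** The relevant scale is $N=b/(1-\beta_2)$, the number of observations in Adam's second-moment memory.

- **The quantile that Adam learns.** On each category, Adam converges to a quantile whose level solves a distribution-free equation (Theorem 3.1). We find the level distortion with its exact leading constant, uniformly in the category's frequency as $\alpha\to0$ (Theorem 3.2).
- **A sharp phase transition for CQR.** We prove matching upper and lower bounds on the worst-case limiting length deviation. The transition occurs at $\alpha=(d-1)/N$, and below it the exponent varies continuously (Theorem 3.3). On very rare categories the interval collapses (Theorem 3.4).
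- **Efficiency of CMR.** Under the symmetry assumption of Yao et al., CMR trained by Adam has length deviation $O_{\mathbb P}(n^{-1/2}+m^{-1/2})$ for categorical covariates. With batch size one, the same holds for general covariates once $\beta_2$ exceeds an explicit threshold (Theorem 4.1).

## 2 Preliminaries

**Split conformal regression.** Let $l(x),u(x)$ be fitted endpoints, and give $(X,Y)$ the score $\max\{l(X)-Y,\,Y-u(X)\}$. Let $\hat q$ be the $\lceil(1-\alpha)(m+1)\rceil$-th smallest of the $m$ calibration scores. The prediction set is
$$\mathcal C(x)=[l(x)-\hat q,\;u(x)+\hat q],$$
which is empty if its endpoints are reversed. CQR fits $l,u$ at levels $\alpha/2$ and $1-\alpha/2$. CMR takes $l=u$ to be a fitted median. Throughout, $0<\alpha\le1/2$.

**Length deviation.** Write $q_\gamma(x)$ for the $\gamma$-quantile of $Y$ given $X=x$. The oracle interval is $\mathcal C^*(x)=[q_{\alpha/2}(x),q_{1-\alpha/2}(x)]$. Set
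$$\Delta_{n,m}=\mathbb E_X\big|\,|\mathcal C(X)|-|\mathcal C^*(X)|\,\big|.$$
Its expectation over the data is the criterion of Yao et al.

**Adam.** Fix $0\le\beta_1<\beta_2<1$, $\epsilon>0$, and step sizes $\eta_t=\eta_1t^{-\gamma}$ with $\gamma\in(1/2,1]$. Let $g_t$ be the sum of the negative gradients over a fresh batch of $b$ samples. From any fixed $\theta_1$ and $\mathsf m_0=\mathsf v_0=0$, Adam (Kingma & Ba, 2015) computes, coordinatewise,
$$\mathsf m_t=\beta_1\mathsf m_{t-1}+(1-\beta_1)\frac{g_t}{b},\qquad \mathsf v_t=\beta_2\mathsf v_{t-1}+(1-\beta_2)\frac{g_t^2}{b^2},$$
$$\theta_{t+1}=\theta_t+\eta_t\frac{\mathsf m_t/(1-\beta_1^t)}{\sqrt{\mathsf v_t/(1-\beta_2^t)}+\epsilon}.$$
We abbreviate
$$\delta=1-\beta_2,\quad N=\frac b\delta,\quad \bar\epsilon=\frac{b\epsilon}{\sqrt\delta},\quad a_k=(1-\beta_1)\beta_1^k,\quad \phi(v)=\frac1{\sqrt v+\bar\epsilon}.$$

**The Adam drift.** For a bounded real random variable $G$ with independent copies $G_0,G_1,\dots$, define
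$$h[G]=\mathbb E\,U(G_0,G_1,\dots),\qquad U(\mathbf y)=\Big(\sum_{k\ge0}a_ky_k\Big)\,\phi\Big(\sum_{l\ge0}\beta_2^ly_l^2\Big).$$
Up to the factor $\delta^{-1/2}$, this is the Adam vector field of Dereich & Jentzen (2024).

**Asymptotic notation.** We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if also $g=O(f)$.

## 3 Analysis of Conformalized Quantile Regression (CQR)

### 3.1 Problem Setup for CQR-Adam

**Data model.** The training and calibration sets are initial segments of two independent i.i.d. sequences with law $P$. We use the distributional conditions of Yao et al.

**Assumption 3.1 (Covariates).** $X\in\mathbb R^d$, $\|X\|_2\le B$, and $\mathbb E[XX^\top]\succeq\lambda_{\min}I$ with $\lambda_{\min}>0$.

**Assumption 3.2 (Conditional density).** Given any $X=x$, the response is supported on a common bounded interval $\mathcal Y$. On $\mathcal Y$ it has a continuous density with values in $[f_{\min},f_{\max}]\subset(0,\infty)$. Put $H=f_{\max}/f_{\min}$.

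Our main class has categorical covariates. Fix $f_{\min}\le1\le f_{\max}$. Let $\mathcal P_d$ consist of the laws satisfying Assumption 3.2 with $\mathcal Y=[0,1]$ and
$$X\in\{e_1,\dots,e_d\},\qquad \pi_j=\mathbb P[X=e_j]>0.$$
Each such law satisfies Assumption 3.1, and the linear model is well specified at every quantile level.

**Learning algorithm.** Put $\tau=\alpha/2$. The upper endpoint $u(x)=\theta^\top x$ is trained by $n/b$ Adam steps on the pinball loss at level $1-\tau$, so that
$$g_t=\sum_{i=1}^b\big(\mathbf 1\{Y_{t,i}>\theta_t^\top X_{t,i}\}-\tau\big)X_{t,i}.\tag{1}$$
The lower endpoint is trained at level $\tau$, which is the same procedure applied to $-Y$.

**The level equation.** Let $I_i\sim\mathrm{Bernoulli}(\pi)$ and $J_i\sim\mathrm{Bernoulli}(p)$ be independent. Define
$$G^{(p)}=\sum_{i=1}^bI_i(J_i-\tau),\qquad h(p)=h[G^{(p)}],\qquad \mathcal Z(\tau,\pi)=\{p\in[0,1]:h(p)=0\}.$$
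Thus $G^{(p)}$ is the gradient (1) for a category of frequency $\pi$ whose responses exceed the current fit with probability $p$. The corresponding equation for SGD is $\mathbb EG^{(p)}=0$, whose only root is $p=\tau$.

### 3.2 Theoretical Results for Efficiency of CQR

We first identify the limit of training.

**Theorem 3.1 (Limit of Adam-trained quantiles).** *For $\tau\in(0,1)$ and $\pi\in(0,1]$, the set $\mathcal Z(\tau,\pi)$ is a nonempty finite subset of $(0,1)$.*

*(i) If $P\in\mathcal P_d$, then almost surely, for every $j$,*
$$u(e_j)\to q_{1-\bar p_j}(e_j),\qquad l(e_j)\to q_{\underline p_j}(e_j)$$
*for some $\bar p_j,\underline p_j\in\mathcal Z(\tau,\pi_j)$.*

*(ii) Under Assumptions 3.1–3.2 alone, suppose the feature $X_j$ takes values in $\{0,1\}$. Almost surely on the event that $\theta_t$ has a limit $\theta_\infty$,*
$$\mathbb P_{X,Y}[Y>\theta_\infty^\top X\mid X_j=1]\in\mathcal Z(\tau,\mathbb P[X_j=1]).$$

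Part (ii) covers intercepts and overlapping Boolean features, and does not need a well-specified model.

The next theorem locates every root. Its parameter $\kappa=N\pi$ is the expected number of observations of the category in Adam's memory. Define
$$\Psi(z)=\frac{z}{4-2z}\quad(0\le z\le1),\qquad \Psi(z)=\frac12\quad(z\ge1).$$

**Theorem 3.2 (Level distortion).** *Let $0<\tau\le1/4$, $p\in\mathcal Z(\tau,\pi)$ and $\kappa=N\pi$.*

*(i) For all hyperparameters, $p<1/2$ and*
$$|p-\tau|\le\frac{1-\sqrt{\beta_2}}{\pi}\le\frac b\kappa.$$
*If $b=1$, then $p>\tau$.*

*Now fix $b,\beta_1$, and take any sequence of $(\beta_2,\epsilon,\tau,\pi,p)$ with $\beta_2\to1$ and $\bar\epsilon\le\tau$.*

*(ii) If $\kappa\tau\to\infty$, then $\kappa(p-\tau)=\frac12-\tau+o(1)$.*

*(iii) If $\tau\to0$, then*
$$\kappa(p-\tau)=\Psi\!\left(\frac{\log(1+\kappa)}{\log(1/\tau)}\right)+o(1).$$

*(iv) If $\tau\to0$ and $\kappa\log(1/\tau)\le1$, then $\liminf p>0$.*

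Since (iii) holds along every sequence, its error term is uniform in $\pi$ and in the choice of root. The quantity $\kappa(p-\tau)$ counts surplus exceedances per memory window. For small $\tau$, a frequent category incurs half an exceedance, and a category with $\kappa=\tau^{-z}$ incurs $\Psi(z)$.

**Remark 3.1.** Inconsistency also occurs with continuous features. Let $b=1$, let the model be well specified with parameter $\theta^*$, and suppose some feature is nonnegative. Then $\mathbb P[\theta_t\to\theta^*]=0$ under Assumptions 3.1–3.2 (Appendix A.1).

We now include calibration. For $P\in\mathcal P_d$, the deviation $\Delta_{n,m}$ converges almost surely as $n,m\to\infty$ (Appendix A.3). Call the limit $\Delta_\infty$, and put
$$\Delta^\star=\sup_{P\in\mathcal P_d}\mathbb E\Delta_\infty.$$
By Fatou's lemma, $\mathbb E\Delta_\infty\le\liminf\mathbb E\Delta_{n,m}$. Under SGD, each coordinate is a classical Robbins–Monro recursion and $\Delta^\star=0$.

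> **Theorem 3.3 (Efficiency of CQR-Adam).** *Fix $b,\beta_1,f_{\min},f_{\max}$. Take any sequence of $(d,\beta_2,\epsilon,\alpha)$ with $d\ge2$ and $\bar\epsilon\le\alpha/2$ such that*
> $$\rho:=\frac{(d-1)(1-\beta_2)}{b}\to0,\qquad \frac\alpha\rho\to c\in[0,\infty].$$
> *(i) If $c>1$, then $\Delta^\star\asymp\rho$.*
>
> *(ii) If $0\le c\le1$, then $\Delta^\star=\rho^{\frac{2c}{1+c}+o(1)}$.*
>
> *(iii) If $\alpha\log(1/\alpha)=o(\rho)$, then $\Delta^\star\asymp1$.*
>
> *All lower bounds are attained with $Y$ uniform on $[0,1]$ and independent of $X$.*

The dimension may be fixed or may grow. The full proof is in Appendix A.3.

**Proof outline.** The average error of the fitted endpoints is always $O(\rho)$, so the transition comes from the calibration offset. Suppose $d-1$ categories have $\kappa=\tau^{-z}$ with $0<z<1$. By Theorem 3.2, they contribute about $2\rho\Psi(z)$ to the marginal miscoverage. If this is less than $\alpha$, calibration can leave them undercovered. Otherwise it must repair them, which widens every interval by order $\tau^z$. The critical equation $2\Psi(z)=c$ gives $z=2c/(1+c)$.

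When calibration leaves a category undercovered, the loss can be almost total.

**Theorem 3.4 (Collapse on a rare category).** *Let $P\in\mathcal P_2$. Fix $\alpha$, the hyperparameters and both conditional laws, and let $\pi_2\to0$. The limit, as $n,m\to\infty$, of the coverage of CQR-Adam given $X=e_2$ is at most*
$$2H\big(1-\sqrt{\beta_2}\big)+\frac{1-\beta_1}{1-\beta_1/\beta_2}\cdot\frac{\bar\epsilon}{\tau}+o(1).$$

For $(\beta_1,\beta_2,\epsilon)=(0.9,0.999,10^{-8})$, $b=64$, $\alpha=0.1$ and uniform responses, the first two terms sum to less than $0.0015$. Under SGD, the limiting coverage on every category is $0.9$.

#### 3.2.1 Phase Transitions of the Length Deviation

**Regimes of $\alpha$.** Theorem 3.3 gives the following picture.

| Miscoverage level | Worst-case limiting deviation |
|---|---|
| $\alpha\ge c\rho$ with $c>1$ | $\asymp\rho$ |
| $\alpha=\rho/2$ | $\rho^{2/3+o(1)}$ |
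| $\alpha=\rho/3$ | $\rho^{1/2+o(1)}$ |
| $\alpha\log(1/\alpha)=o(\rho)$ | $\asymp1$ |

Below the threshold, changing $\alpha$ by a constant factor changes the polynomial order of the deviation.

**Choice of hyperparameters.** No allocation of data between training and calibration affects these limits. The quantity to increase is $N$, which should exceed $(d-1)/\alpha$. Appendix A.3 also proves an explicit bound, valid for all hyperparameters:
$$\alpha\ge2d(1-\beta_2)\quad\Longrightarrow\quad\Delta^\star\le\frac{6d(1-\beta_2)}{f_{\min}}.\tag{2}$$

## 4 Analysis of Conformalized Median Regression (CMR)

### 4.1 Problem Setup for CMR-Adam

CMR-Adam uses (1) with $\tau=1/2$ and sets $l(x)=u(x)=\theta^\top x$. The score is then the absolute residual. As in Yao et al., we assume a linear median and symmetric quantiles.

**Assumption 4.1 (Well-specification and symmetry).** There are $\theta^*$ and $\zeta>0$ such that, for all $x$, $q_{1/2}(x)=x^\top\theta^*$ and $\mathcal C^*(x)=[x^\top\theta^*-\zeta,\;x^\top\theta^*+\zeta]$.

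### 4.2 Theoretical Results for Efficiency of CMR

**Theorem 4.1 (Efficiency of CMR-Adam).** *Suppose Assumptions 3.1, 3.2 and 4.1 hold, together with one of the following:*

*(a) $P\in\mathcal P_d$;*

*(b) $b=1$ and $1-\sqrt{\beta_2}<\lambda_{\min}/(HB^2\sqrt d)$.*

*Then $\Delta_{n,m}\to0$ almost surely. If $\eta_t=\eta_1/t$ with $\eta_1$ sufficiently large, then $\Delta_{n,m}=O_{\mathbb P}(n^{-1/2}+m^{-1/2})$.*

The proof is in Appendix B. The distributions used for the lower bounds in Theorem 3.3 satisfy Assumption 4.1. On those distributions, CMR-Adam reaches the oracle length and CQR-Adam does not.

## 5 Related Works

**Efficiency of conformal prediction.** Lei et al. (2018) and Sesia & Candès (2020) prove convergence to oracle intervals for consistent base estimators. Besides Yao et al. (2026), finite-sample analyses include Le Bars & Humbert (2025) and Isaev et al. (2026). Wang (2026) studies interval length as $\alpha\to0$. The error studied here is caused by the optimizer, and it persists in a well-specified model with unlimited data.

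**Quantile regression.** Bai et al. (2021) show, for Gaussian designs, that empirical linear quantile regression is exceeded with probability about $\tau+(1/2-\tau)d/n$ when $d/n$ is small. Averaging Theorem 3.2(ii) over categories gives the same expression with $N$ in place of $n$. In that regime, Adam with infinite data undercovers like an exact fit to one memory window.

**Bias of Adam.** That Adam can miss the minimizer is known. Reddi et al. (2018, Theorem 3) give a stochastic counterexample based on rare large gradients, which is the mechanism at work here. Dereich & Jentzen (2024) introduce the Adam vector field and prove convergence to its zeros. Their $L^p$-Lipschitz condition on the stochastic gradient fails for the pinball loss.

Dereich et al. (2025) prove that, for quadratic loss and two-point data, consistency at every batch size is equivalent to symmetry. This anticipates the contrast between CQR and CMR. For a fixed smooth, strongly convex problem and large batches, they also bound the bias by $O((1-\beta_2)/b)$. Related effects appear for rare tokens in softmax models (Kar, 2026) and in policy ranking (An & Huo, 2026).

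Theorem 3.2(ii) agrees with the known order of the bias. The phase transition needs part (iii), which covers the case where Adam's second moment does not concentrate and an expansion in $1-\beta_2$ is unavailable. To our knowledge, that law and its consequences for conformal calibration are new.

**Techniques.** The averaging step uses the Poisson-equation method of stochastic approximation (Benveniste et al., 1990). The limit law in Appendix A.2 is the generalized Dickman distribution (see Penrose & Wade, 2004).

## 6 Limitations, Discussion, and Future Work

**Order of limits.** Our CQR results let $n,m\to\infty$ first and do not quantify the time needed to approach the limit. The worst cases contain rare categories, so $\lambda_{\min}$ is not bounded away from zero over $\mathcal P_d$. With default hyperparameters and $b=64$, the memory is $N=64{,}000$ and the distortion on frequent categories is tiny. There is therefore no conflict with the experiments of Yao et al. We report no experiments of our own.

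**Clipping.** As in Yao et al., the prediction set is not intersected with the support of $Y$. If that support were known exactly, clipping would cap the excess length at $\alpha/f_{\min}$. It would not repair the undercoverage in Theorem 3.4.

**Open questions.** We do not prove that the level equation has a unique root, so all our bounds are proved for every root. Convergence of CQR-Adam for general designs, growing batch sizes and weight decay are not treated. Variants that decorrelate the gradient from its normalizer (Zhou et al., 2019; Taniguchi et al., 2024) are natural candidates for restoring efficiency.

## 7 Conclusion

Adam changes the level of the quantile learned from the pinball loss, by an amount that depends on how often each category appears in its memory. One calibration offset cannot undo these unequal changes. For categorical covariates, the resulting length deviation of CQR has a sharp transition at $\alpha=(d-1)(1-\beta_2)/b$, while CMR remains efficient under its usual symmetry assumption.

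## A Proofs of Results in CQR

Write $\beta=\beta_2$ and $\delta'=\log(1/\beta)$. For a bounded $G$ with independent copies $G_l$, define
$$V=\sum_{l\ge0}\beta^lG_l^2,\qquad V_k=V-\beta^kG_k^2,$$
$$R(y)=\sum_{k\ge0}a_k\,\mathbb E\phi(V_k+\beta^ky^2),\qquad D(y)=1-\frac{R(y)}{R(0)}.$$
Let $\operatorname{Ein}(u)=\int_0^u(1-e^{-w})\,dw/w$. Then $\log(1+u)\le\operatorname{Ein}(u)\le u$, and $\operatorname{Ein}(u)\le1+\log u$ for $u\ge1$. Comparing a decreasing sum with its integral gives
$$\frac{\operatorname{Ein}(u)}{\delta'}\le\sum_{l\ge0}\big(1-e^{-u\beta^l}\big)\le u+\frac{\operatorname{Ein}(u)}{\delta'}.\tag{3}$$
We also use, for $Z\ge0$ and $s>0$,
$$\Gamma(s)\,\mathbb EZ^{-s}=\int_0^\infty u^{s-1}\,\mathbb Ee^{-uZ}\,du.\tag{4}$$

**Lemma A.1.**

*(a) $R$ is even, continuous and strictly decreasing in $|y|$. The odd function $yR(y)$ is strictly increasing. If $|G|\le b$, its slope on $[-b,b]$ is at least $\bar\epsilon\,(b/\sqrt\delta+\bar\epsilon)^{-2}$.*

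*(b) $h[G]=\mathbb E[GR(G)]=R(0)\big(\mathbb EG-\mathbb E[GD(G)]\big)$, with $D\ge0$ and $\mathbb ED(G)\le1-\sqrt\beta$.*

*(c) $\mathbb E\phi(V+y^2)\le R(y)\le\dfrac{1-\beta_1}{\sqrt\beta-\beta_1}\,\mathbb E\phi(V+y^2)$.*

*(d) $\mathbb Ee^{-uV}\le\exp\{-\mathbb E\log(1+uG^2)/\delta'\}$ for $u\ge0$.*

*Proof.* (a) The claims about $R$ follow from its definition. With $S=(V_k+\beta^ky^2)^{1/2}$, the derivative of $y/(S+\bar\epsilon)$ is at least $\bar\epsilon/(S+\bar\epsilon)^2$. If $|G|,|y|\le b$, then $S\le b/\sqrt\delta$.

(b) Since $G_k$ and $V_k$ are independent, $h[G]=\mathbb E[GR(G)]$ and $\mathbb ER(G)=\mathbb E\phi(V)$. Relabelling the copies gives
$$V_k\overset{d}{=}\sum_{l<k}\beta^lG_l^2+\sum_{l\ge k}\beta^{l+1}G_l^2\in[\beta V,V].\tag{5}$$
Also $\phi(\lambda v)\le\lambda^{-1/2}\phi(v)$ for $0<\lambda\le1$. Hence $R(0)\le\beta^{-1/2}\,\mathbb ER(G)$, which is the bound on $\mathbb ED(G)$.

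(c) The lower bound follows from $V_k+\beta^ky^2\le V+y^2$. For the upper bound, use (5) and $\beta V+\beta^ky^2\ge\beta^{k+1}(V+y^2)$, then sum $a_k\beta^{-(k+1)/2}$.

(d) Factor the expectation over $l$, apply $w\le e^{w-1}$ to each factor, and use (3). ∎

### A.1 Proof of Theorem 3.1

Let $h_j(\theta)$ be the drift $h[\cdot]$ of the $j$-th coordinate of (1) at $\theta_t=\theta$, and let $\mathbf h=(h_1,\dots,h_d)$. Let $\mathcal F_t$ be generated by the first $t-1$ batches.

**Lemma A.2.** *Under Assumptions 3.1–3.2, $\mathbf h$ is bounded and Lipschitz. There are $\mathcal F_t$-measurable $\tilde\theta_t=\theta_t+O(\eta_t)$ and uniformly bounded martingale differences $\xi_t$, with $\mathbb E[\xi_t\mid\mathcal F_t]=0$, such that*
$$\tilde\theta_{t+1}=\tilde\theta_t+\delta^{-1/2}\eta_t\big(\mathbf h(\tilde\theta_t)+\xi_t\big)+O(\eta_t^2).\tag{6}$$
*The implied constants are deterministic.*

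*Proof.* Fix $j$, and let $\nu_\theta$ be the law of $g_{t,j}$ given $\theta_t=\theta$. Using the same batch for two parameter values shows
$$d_{\rm TV}(\nu_\theta,\nu_{\theta'})\le bf_{\max}B\|\theta-\theta'\|_2.\tag{7}$$
On sequences bounded by $bB$, the function $U$ is bounded. If two such sequences agree in their first $l$ entries, their values differ by at most $C\beta^{l/2}$. This uses $\beta_1<\beta$ and $|\phi(v)-\phi(v')|\le|v-v'|^{1/2}/\bar\epsilon^2$.

Let the $G_i$ be independent with law $\nu_\theta$, and put $U_i=U(G_0,\dots,G_{i-1},0,0,\dots)$. Then
$$h_j(\theta)=\sum_{i\ge0}\mathbb E[U_{i+1}-U_i].\tag{8}$$
The $i$-th integrand is bounded by $C\beta^{i/2}$ and depends on $i+1$ variables. By (7), its expectation has Lipschitz constant at most $C(i+1)\beta^{i/2}$. So $h_j$ is bounded and Lipschitz.

Define $Q_\theta f(\mathbf y)=\int f(y,\mathbf y)\,\nu_\theta(dy)$, where $(y,\mathbf y)$ is $\mathbf y$ with $y$ prepended. We have
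$$Q_\theta^lU(\mathbf y)-h_j(\theta)=\mathbb E[U(G_0,\dots,G_{l-1},\mathbf y)-U_l]-\sum_{i\ge l}\mathbb E[U_{i+1}-U_i].$$
The same estimates show that $W(\mathbf y,\theta)=\sum_{l\ge1}(Q_\theta^lU(\mathbf y)-h_j(\theta))$ is bounded and Lipschitz in $\theta$, uniformly in $\mathbf y$. It satisfies $Q_\theta(U+W(\cdot,\theta))=h_j(\theta)+W(\cdot,\theta)$.

Let $\mathbf y_t=(g_{t,j},\dots,g_{1,j},0,\dots)$ and $W_t=W(\mathbf y_{t-1},\theta_t)$. Then
$$\xi_{t,j}=U(\mathbf y_t)+W(\mathbf y_t,\theta_t)-h_j(\theta_t)-W_t$$
is a bounded martingale difference. The Adam update reads
$$\theta_{t+1,j}-\theta_{t,j}=\delta^{-1/2}\eta_t\big(U(\mathbf y_t)+O(\beta^t)\big),$$
where the remainder comes from the factors $1-\beta_1^t$ and $1-\beta_2^t$. In particular $W(\mathbf y_t,\theta_t)=W_{t+1}+O(\eta_t)$. Set $\tilde\theta_{t,j}=\theta_{t,j}+\delta^{-1/2}\eta_tW_t$. Since $\eta_t-\eta_{t+1}=O(\eta_t^2)$ and $\mathbf h$ is Lipschitz, (6) follows. ∎

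*The root set.* Apply the expansion (8) to $G^{(p)}$. Its $i$-th term is a polynomial in $p$, bounded for complex $p$ by $C\beta^{i/2}(|p|+|1-p|)^{b(i+1)}$. Thus $h(p)$ is analytic in a neighbourhood of $[0,1]$. Since $h(0)<0<h(1)$, its zeros form a nonempty finite subset of $(0,1)$.

*Part (ii).* Since $\sum\eta_t^2<\infty$, the noise and remainder terms in (6) form an almost surely convergent series. Since $\sum\eta_t=\infty$, any limit of $\theta_t$ is a zero of $\mathbf h$. For a binary feature, $\nu_\theta$ is the law of $G^{(p)}$ with $\pi=\mathbb P[X_j=1]$ and $p=\mathbb P[Y>\theta^\top X\mid X_j=1]$. This proves (ii).

*Part (i).* Here $h_j(\theta)=k(\theta_j)$, where $k(y)=h(\mathbb P[Y>y\mid X=e_j])$. The function $k$ is continuous and has finitely many zeros. It is a positive constant on $(-\infty,0]$ and a negative constant on $[1,\infty)$.

Suppose $\liminf\tilde\theta_{t,j}<\limsup\tilde\theta_{t,j}$. Between these values choose a nondegenerate compact interval on which $k$ has constant sign. The sequence crosses it infinitely often against that sign, with increments tending to zero. During each late crossing, the noise and remainder terms must sum, in absolute value, to at least half the interval's length. This contradicts the convergence of their series.

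So $\tilde\theta_{t,j}$ has a limit in $[-\infty,\infty]$. The signs of $k$ exclude infinite limits, and a finite limit is a zero of $k$. The lower endpoint follows by reflection. ∎

*Proof of Remark 3.1.* At $\theta^*$, the exceedance indicator is Bernoulli$(\tau)$ and independent of $X$. If $b=1$ and $X_j\ge0$, Lemma A.1 gives
$$h_j(\theta^*)=\tau(1-\tau)\,\mathbb E\big[X_j\{R((1-\tau)X_j)-R(\tau X_j)\}\big]<0.$$
Hence $\theta^*$ is almost surely not the limit. ∎

### A.2 Proof of Theorem 3.2

Write $G=G^{(p)}$. At a root, Lemma A.1(b) gives
$$b\pi(p-\tau)=\mathbb EG=\mathbb E[GD(G)].\tag{9}$$

**Part (i).** Since $|G|\le b$, (9) yields $\pi|p-\tau|\le1-\sqrt\beta\le\delta$, and $\delta/\pi=b/\kappa$.

If $p\ge1/2$, couple $J_i\ge J_i'\sim\mathrm{Bernoulli}(1/2)$. Then $G\ge G':=\sum_iI_i(J_i'-1/2)$, with strict inequality with positive probability. As $G'$ is symmetric, Lemma A.1(a) gives $h(p)>\mathbb E[G'R(G')]=0$. So every root is below $1/2$.

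For $b=1$, the root equation is $p(1-\tau)R(1-\tau)=(1-p)\tau R(\tau)$. Since $R(1-\tau)<R(\tau)$, it forces $p>\tau$.

**Part (ii).** By (i), $p=\tau(1+o(1))$. Each summand of $G$ has mean $O(\delta)=o(\pi\tau)$. Expanding the moments of the sum gives
$$\sigma^2:=\mathbb EG^2\sim b\pi\tau(1-\tau),\qquad \mathbb EG^3=\sigma^2(1-2\tau+o(1)).$$
Thus $\mu:=\mathbb EV=\sigma^2/\delta\sim\kappa\tau(1-\tau)\to\infty$. Also $\operatorname{Var}V\le b^2\mu$, so $V/\mu\to1$ in probability.

By concavity, $\log(1+uG^2)\ge(G^2/b^2)\log(1+ub^2)$. Lemma A.1(d) therefore gives $\mathbb Ee^{-uV}\le(1+ub^2)^{-r}$ with $r=\sigma^2/(b^2\delta')\sim\mu/b^2$. By (4),
$$\mathbb EV^{-3}\le\frac{b^{-6}}{(r-1)(r-2)(r-3)}=O(\mu^{-3}).$$
Hence $(V/\mu)^{-3/2}$ is uniformly integrable.

The function $|\phi'(v)|=\frac12v^{-1/2}(\sqrt v+\bar\epsilon)^{-2}$ is decreasing. By (5), for all $k$ and all $w\in[0,b^2]$,
$$\mathbb E|\phi'(V+b^2)|\le\mathbb E|\phi'(V_k+w)|\le\mathbb E|\phi'(\beta V)|.$$
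Both outer terms are asymptotic to $\frac12\mu^{-3/2}$. Likewise $R(0)\sim\mu^{-1/2}$. Since $\sum_ka_k\beta^k\to1$,
$$D(y)=\frac1{R(0)}\sum_ka_k\int_0^{\beta^ky^2}\mathbb E|\phi'(V_k+w)|\,dw=\frac{y^2}{2\mu}(1+o(1))$$
uniformly for $|y|\le b$. Substituting in (9) gives $b\pi(p-\tau)=\frac\delta2(1-2\tau+o(1))$, which is (ii).

**Parts (iii) and (iv).** It suffices to argue along subsequences. If $\kappa\tau\to\infty$, then (iii) follows from (ii). Otherwise we may assume that $\kappa\tau$ is bounded. By (i), $x:=\kappa p\le\kappa\tau+b$ is also bounded. We may therefore assume
$$\kappa\tau\to c_0,\qquad x\to x_0,\qquad \frac{\log(1+\kappa)}{\log(1/\tau)}\to z\in[0,1].$$
For (iii), we must show that $x_0-c_0=\Psi(z)$.

*Step 1: the balance equation.* Let $K=\sum_iI_i$. Let $A$ be the event that the batch contains an exceedance, meaning that $I_iJ_i=1$ for some $i$. Since $b\pi p=x\delta\to0$, exactly one exceedance has probability $x\delta(1+o(1))$, and two or more have probability at most $(x\delta)^2$. In the first case $G\in[1-b\tau,1]$, and in the second $1\le G\le b$. Lemma A.1(a) gives
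$$\mathbb E[GR(G);A]=x\delta R(1)(1+o(1)).$$
On $A^c$ we have $G=-\tau K$, and
$$\mathbb E[K;A^c]=b\pi(1-p)(1-\pi p)^{b-1}\sim\kappa\delta(1-p).$$
By continuity of $R$, $\mathbb E[GR(G);A^c]=-\tau R(y)\,\mathbb E[K;A^c]$ for some $y\in[\tau,b\tau]$. The constant in Lemma A.1(c) tends to one, so $h(p)=0$ becomes
$$x\,\mathbb E\phi(V+1)=(1+o(1))\,\kappa\tau(1-p)\,\mathbb E\phi(V+y^2).\tag{10}$$
Now $\mathbb EV\le b(x+\kappa\tau^2)=O(1)$, so $\mathbb E\phi(V+1)\asymp1$ by convexity of $\phi$. Using $p<1/2$, we obtain
$$p\asymp\tau\,\mathbb E\phi(V+\tau^2).\tag{11}$$

*Step 2: a lower bound from long gaps between exceedances.* Put $\omega=(1+\kappa)\tau^2$, which tends to zero, and $T=\lceil\log(1/\omega)/\delta'\rceil$. The event that batches $0,\dots,T-1$ contain no exceedance has probability
$$(1-\pi p)^{bT}=\omega^{x(1+o(1))}.$$
Given this event, the mean of $V$ is at most $b\kappa\tau^2+\beta^T\mathbb EV=O(\omega)$. Jensen's inequality and $\bar\epsilon\le\tau\le\sqrt\omega$ give
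$$\mathbb E\phi(V+\tau^2)\gtrsim\omega^{x(1+o(1))-1/2}.\tag{12}$$
Under the hypothesis of (iv), $x\log(1/\omega)\le2$ and $\omega\asymp\tau^2$. Then (11) and (12) give $p\gtrsim1$, which proves (iv).

*Step 3: a matching upper bound.* Eventually $G^2\ge1/2$ on $A$, and $G^2\ge\tau^2$ on the disjoint event $\{G<0\}$. Moreover,
$$x':=\mathbb P(A)/\delta'\to x_0,\qquad \mathbb P[G<0]\ge\mathbb E[K;A^c]/b\gtrsim\kappa\delta.$$
Use Lemma A.1(d), $e^{-w}\le(1+w)^{-1}$, and $(1+w)^r\ge1+rw$ for $r\ge1$. For a constant $c_1>0$, these give
$$\mathbb Ee^{-u(V+\tau^2)}\le(1+u/2)^{-x'}(1+c_1u\omega)^{-1}.$$
Apply (4) with $s=1/2$ and split the integral at $1$ and $1/\omega$. This yields
$$\mathbb E\phi(V+\tau^2)\lesssim\log(1/\omega)\,\omega^{-(1/2-x')_+}.$$
Combine this with (11), (12), the bound $\mathbb E\phi(V+\tau^2)\gtrsim1$, and $\omega=\tau^{2-z+o(1)}$. We find
$$p=\tau^{\psi+o(1)},\qquad \psi=1-(2-z)\big(\tfrac12-x_0\big)_+.$$

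On the other hand, $p(1+\kappa)=p+x$ is bounded, and it is bounded away from zero if $x_0>0$. Hence $\psi\ge z$, with equality if $x_0>0$. The inequality $\psi\ge z$ is equivalent to $x_0\ge\Psi(z)$.

Suppose $z<1$, so that $c_0=0$. If $x_0=0$, then $\Psi(z)=0$. If $x_0>0$, then $\psi=z<1$ gives $x_0=\Psi(z)$. This settles the case $z<1$.

*Step 4: the case $z=1$.* Here $x_0\ge1/2$ and $p\to0$. For fixed $u$, each term $1-\mathbb Ee^{-u\beta^lG^2}$ is at most $u\mathbb EG^2=O(\delta)$. By (3), Step 1 and $\kappa\tau^2\to0$,
$$-\log\mathbb Ee^{-uV}=\frac{\mathbb E\operatorname{Ein}(uG^2)}{\delta'}+o(1)\to x_0\operatorname{Ein}(u).$$
Thus $V$ converges in law to a positive variable $V_\infty$ with Laplace transform $e^{-x_0\operatorname{Ein}(u)}$. For $i=0,1$, put
$$T_i=\Gamma(\tfrac12)\,\mathbb E(V_\infty+i)^{-1/2}=\int_0^\infty u^{-1/2}e^{-iu-x_0\operatorname{Ein}(u)}\,du.$$

If $x_0=1/2$, then $T_0=\infty$. Fatou's lemma gives $\mathbb E\phi(V+y^2)\to\infty$, so (10) forces $c_0=0$, as required.

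If $x_0>1/2$, then (4) and $\mathbb Ee^{-uV}\le(1+u/2)^{-x'}$ bound $\mathbb EV^{-s}$ for any fixed $s\in(1/2,x_0)$. We may therefore pass to the limit in (10), which gives $x_0T_1=c_0T_0$. The function $u^{1/2}e^{-x_0\operatorname{Ein}(u)}$ vanishes at $0$ and at $\infty$. Integrating its derivative gives
$$\tfrac12T_0-x_0(T_0-T_1)=0.$$
The two identities imply $x_0-c_0=1/2$. ∎

### A.3 Proof of Theorem 3.3

**The limiting offset.** Let $l_j,u_j$ be the limiting endpoints from Theorem 3.1. All roots lie in $(0,1/2)$, so $0<l_j<u_j<1$. Define
$$M(s)=\sum_j\pi_j\,\mathbb P\big[Y\notin[l_j-s,u_j+s]\mid X=e_j\big].$$
Each conditional probability is continuous in $s$ and decreases strictly from $1$ to $0$ on an interval whose interior contains $0$. Hence $M(s)=\alpha$ has a unique solution $s^*$, and $s^*\le1$.

Replacing the fitted endpoints by their limits changes every score, and hence $\hat q$, by at most the largest endpoint error. The Glivenko–Cantelli theorem, applied conditionally on the training sequence, then gives $\hat q\to s^*$ almost surely. Therefore $\Delta_{n,m}$ converges to
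$$\Delta_\infty=\sum_j\pi_j\,\big|(u_j-l_j+2s^*)_+-|\mathcal C^*(e_j)|\big|\le3.$$

Theorem 3.2(i) gives $\pi_j|p_j-\tau|\le\delta$ for every root $p_j\in\mathcal Z(\tau,\pi_j)$. Consequently
$$\Delta_\infty\le\frac{2d\delta}{f_{\min}}+2|s^*|,\qquad M(0)\ge\alpha-2d\delta.\tag{13}$$
Note that $d\delta\le2b\rho$.

Let $0\le v\le1/2$. Shrinking an interval by $v/f_{\min}$ at each end raises its miscoverage from $w$ to at least $\min\{1,w+2v\}\ge w+2v(1-w)$. If $s^*<0$, then $M(0)<\alpha\le1/2$, so $M(-v/f_{\min})\ge M(0)+v$. When $4d\delta\le1$, taking $v=2d\delta$ gives
$$s^*\ge-2d\delta/f_{\min}.\tag{14}$$
Widening by $v/f_{\min}$ reduces a tail probability $p_j$ to at most $(p_j-v)_+$. Thus, for any $v\ge0$,
$$\sum_j\pi_j(p_j-v)_+\le\tau\ \text{ for every choice of roots}\quad\Longrightarrow\quad s^*\le v/f_{\min}.\tag{15}$$

In the rest of the proof we pass to subsequences freely.

**Upper bounds.** If $\tau\ge d\delta$, take $v=d\delta$. Then $(p_j-v)_+\le\tau-v+|p_j-\tau|$, so (15) applies. Together with (13) and (14), this proves (2), and hence $\Delta^\star\lesssim\rho$. This covers $c=\infty$. For $c=0$, the bound $\Delta^\star\le3$ suffices.

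Let $0<c<\infty$, so that $\tau\sim c\rho/2\to0$. Choose a cutoff
$$\kappa_*=\begin{cases}(c-1)/(4\tau),&c>1,\\ \tau^{-z}\ \text{ with a fixed }0<z<2c/(1+c),&c\le1.\end{cases}$$
Put $v=\tau+b/\kappa_*$ and $\kappa_j=N\pi_j$. A category with $\kappa_j\ge\kappa_*$ has $p_j\le v$ and contributes nothing to (15). The most frequent category is eventually of this kind, because its $\kappa_j$ is at least $N/d\ge1/(2\rho)\sim c/(4\tau)$.

At most $d-1$ categories remain. For these, Theorem 3.2(iii) gives, uniformly,
$$\kappa_jp_j\le\kappa_*\tau+\Psi\!\left(\frac{\log(1+\kappa_*)}{\log(1/\tau)}\right)+o(1).$$
The right side tends to $(c+1)/4$ if $c>1$, and to $\Psi(z)$ if $c\le1$. Both limits are smaller than $c/2$. Since $\pi_jp_j=\kappa_jp_j/N$, the sum in (15) is eventually below $\tau$.

It follows that $\Delta^\star\lesssim\rho+1/\kappa_*$. This is $O(\rho)$ for $c>1$. For $c\le1$ it is $O(\rho^z)$, and we let $z\uparrow2c/(1+c)$.

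**Lower bounds.** Let $Y$ be uniform on $[0,1]$ and independent of $X$. Give each category $j<d$ frequency $\kappa/N$, where $\kappa$ is chosen below so that $\rho\kappa\to0$. Then $\pi_d=1-\rho\kappa\ge1/2$ eventually, and the roots of category $d$ are within $2\delta$ of $\tau$. The oracle length is $1-\alpha$, and the limiting lengths are
$$L_j=(1-\bar p_j-\underline p_j+2s^*)_+.$$
Let $p_-$ be the smallest element of $\mathcal Z(\tau,\kappa/N)$. Category $d$ gives the first inequality below, and the other categories give the second:
$$\Delta_\infty\ge s^*-2\delta,\qquad M(s)\ge2\rho\kappa(p_--s)\quad(s\ge0).\tag{16}$$

*Case $c\ge1$.* Take $\kappa=\rho^{-1/2}$. If $\tau\to0$, then $\tau\gtrsim\rho$ and Theorem 3.2(iii) give $\kappa(p_--\tau)\ge\Psi(1/2)-o(1)=1/6-o(1)$. If $\tau$ is bounded away from zero, part (ii) gives the same inequality.

We also have $\kappa\delta\to0$. By (14) and Theorem 3.2(i), all $L_j$ are eventually positive. Hence $L_d-L_j\ge(1/3-o(1))/\kappa$ for $j<d$. Since $\sum_{j<d}\pi_j\le\pi_d$, the triangle inequality gives
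$$\Delta_\infty\ge\sum_{j<d}\pi_j(L_d-L_j)\ge\big(\tfrac13-o(1)\big)\rho.$$

*Case $0<c<1$.* Fix $z\in(2c/(1+c),1)$ and take $\kappa=\tau^{-z}$. Choose $\chi>0$ with $\Psi(z)-\chi>c/2$. By (16) and Theorem 3.2(iii), eventually
$$M(\chi/\kappa)\ge2\rho\big(\Psi(z)-\chi-o(1)\big)>\alpha.$$
Thus $s^*\ge\chi\tau^z$. As $\delta\le b\rho=o(\tau^z)$, (16) gives $\Delta_\infty\gtrsim\tau^z\asymp\rho^z$. Let $z\downarrow2c/(1+c)$.

*Case $\alpha\log(1/\alpha)=o(\rho)$.* Take $\kappa=1/\log(1/\tau)$. By Theorem 3.2(iv), eventually $p_-\ge2\chi$ for a constant $\chi>0$. Then $M(\chi)\ge2\rho\kappa\chi>\alpha$, so $\Delta_\infty\ge\chi-o(1)$.

*Case $c=0$.* If $\tau<\rho^2$, the preceding case applies. If $\tau\ge\rho^2$, repeat the argument for $0<c<1$ with any fixed $z\in(0,1/2)$. The conditions $\rho\kappa\to0$ and $\delta=o(\tau^z)$ still hold, so $\Delta_\infty\gtrsim\tau^z\ge\rho^{2z}$. Let $z\downarrow0$. ∎

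### A.4 Proof of Theorem 3.4

As $\pi=\pi_2\to0$, we have $V\to0$ in probability, uniformly in $p$. A batch contains two or more members of the category with probability $O(\pi^2)$. Since $\phi$ is bounded and uniformly continuous, uniformly in $p$,
$$\frac{h(p)}{b\pi}\to p\Lambda(1-\tau)-(1-p)\Lambda(\tau),\qquad \Lambda(y)=\sum_k\frac{a_k}{\beta^{k/2}+\bar\epsilon/y}.$$
Every root therefore tends to $p_0=\Lambda(\tau)/(\Lambda(\tau)+\Lambda(1-\tau))$. The function $\Lambda$ is increasing and $\Lambda(\infty)\ge1$, so
$$1-2p_0\le1-\frac{\Lambda(\tau)}{\Lambda(\infty)}\le\frac{\bar\epsilon}\tau\sum_ka_k\beta^{-k}=\frac{\bar\epsilon}{\tau}\cdot\frac{1-\beta_1}{1-\beta_1/\beta_2}.$$

Take $v=(1-\sqrt\beta+\pi_2)/\pi_1$. If $\pi_2\le\tau$, Theorem 3.2(i) bounds the sum in (15) by $(\pi_1\tau-\pi_2)_++\pi_2\le\tau$. Hence $s^*\le v/f_{\min}$. The limiting coverage on category $2$ is at most
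$$1-\bar p_2-\underline p_2+2f_{\max}v/f_{\min}=1-2p_0+2H(1-\sqrt\beta)+o(1).\qquad∎$$

## B Proofs of Results in CMR

### B.1 A Drift Inequality

Here $\tau=1/2$. Write $\vartheta=\theta-\theta^*$ and $p(x)=\mathbb P[Y>\theta^\top x\mid X=x]$. The quantity $1/2-p(x)$ has the sign of $\vartheta^\top x$, and
$$\min\{f_{\min}|\vartheta^\top x|,\tfrac12\}\le|p(x)-\tfrac12|\le\min\{f_{\max}|\vartheta^\top x|,\tfrac12\}.\tag{17}$$

**Lemma B.1.** *Under the hypotheses of Theorem 4.1, there are $w_1,\dots,w_d,r_0>0$, not depending on the step sizes, such that for all $\theta$,*
$$\sum_jw_j\vartheta_jh_j(\theta)\le-r_0\min\{\|\vartheta\|_2^2,1\}.$$

*Proof.* (a) For $p>1/2$, couple $G^{(p)}\ge G^{(1/2)}$ so that they differ by at least $1$ with probability at least $\pi_j(p-1/2)$. Let $R$ be the function associated with $G^{(p)}$. Symmetry gives $\mathbb E[G^{(1/2)}R(G^{(1/2)})]=0$. The slope bound in Lemma A.1(a) then gives $h(p)\ge r_j(p-1/2)$ for a constant $r_j>0$. Also $h(1-p)=-h(p)$. Together with (17), this proves the claim with $w_j=1$.

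(b) For $b=1$, coordinate $j$ of the gradient is $\pm X_j/2$. Its square does not depend on $\theta$, so neither do its associated functions $R_j,D_j$. With $w_j=1/R_j(0)$, Lemma A.1(b) gives
$$w_jh_j(\theta)=\mathbb E\big[(p(X)-\tfrac12)X_j\{1-D_j(X_j/2)\}\big],\qquad \mathbb ED_j(X_j/2)\le1-\sqrt\beta.$$
Put $\varsigma=\min\{f_{\min},1/(2B\|\vartheta\|_2)\}$. By (17),
$$(\tfrac12-p(X))\,\vartheta^\top X\ge\varsigma(\vartheta^\top X)^2,\qquad |p(X)-\tfrac12|\le H\varsigma B\|\vartheta\|_2.$$
Using $|X_j|\le B$ and $\|\vartheta\|_1\le\sqrt d\|\vartheta\|_2$, we obtain
$$\sum_jw_j\vartheta_jh_j(\theta)\le-\varsigma\|\vartheta\|_2^2\big\{\lambda_{\min}-HB^2\sqrt d\,(1-\sqrt\beta)\big\}.$$
The expression in braces is positive by hypothesis. ∎

### B.2 Proof of Theorem 4.1

**Training error.** Let $Z_t=\sum_jw_j(\tilde\theta_{t,j}-\theta^*_j)^2$. Lemmas A.2 and B.1 give
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t-r\eta_t\min\{Z_t,1\}+C\eta_t^2(1+Z_t),\tag{18}$$
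where $r>0$ does not depend on the step sizes.

We use the theorem of Robbins & Siegmund (1971). If $Z_t,u_t\ge0$ are adapted and $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le(1+v_t)Z_t-u_t+v_t$ for a summable deterministic sequence $v_t\ge0$, then almost surely $Z_t$ converges and $\sum u_t<\infty$. Since $\sum\eta_t=\infty$, (18) gives $Z_t\to0$. Hence $\theta_t\to\theta^*$ almost surely.

Now let $\eta_t=\eta_1/t$ with $r\eta_1>1$. Fix $t_0>r\eta_1$, and put
$$E_t=\{Z_s\le1\text{ for all }t_0\le s\le t\},\qquad z_t=\mathbb E[Z_t;E_t].$$
Then (18) gives $z_{t+1}\le(1-r\eta_1/t)z_t+2C\eta_1^2/t^2$, so $z_t=O(1/t)$ by induction. Since $Z_t\to0$ almost surely, $\mathbb P(\bigcap_tE_t)\to1$ as $t_0\to\infty$. Markov's inequality now yields $\|\theta_t-\theta^*\|_2=O_{\mathbb P}(t^{-1/2})$.

**Calibration error.** Let $\hat q^*$ be the calibration order statistic computed from the scores $|Y-X^\top\theta^*|$. If $\hat\theta$ is the trained parameter, then $|\hat q-\hat q^*|\le B\|\hat\theta-\theta^*\|_2$.

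By Assumption 4.1, these scores have $(1-\alpha)$-quantile $\zeta$. By Assumption 3.2, their density is at least $2f_{\min}$ within distance $\min\{\zeta,\alpha/(2f_{\max})\}$ of $\zeta$. The empirical distribution function converges uniformly, almost surely and at rate $O_{\mathbb P}(m^{-1/2})$. Hence $\hat q^*\to\zeta$ almost surely and $\hat q^*-\zeta=O_{\mathbb P}(m^{-1/2})$. Since $\Delta_{n,m}=2|\hat q-\zeta|$, both claims follow. ∎
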